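# Estimating Maximum Matchings in Imperfectly Observed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** A network on $n$ vertices has unknown edge-weights $w_e$, summing to at most 1 at each vertex, and we see a Poisson$(tw_e)$ count on each edge. How well can we estimate the weight per vertex of its maximum matching? Aldous and Li achieved error $O(t^{-1/2}\log t)$. We remove the logarithm, and show that for every $t\ge1$ the resulting bound is optimal to within a factor $O((\log\log n)^4)$. Nevertheless a different estimator has error tending to zero as $n\to\infty$ with $t$ fixed. Uniformly consistent estimation is possible exactly when $t\ge n^{-o(1)}$, and for fixed $t$ the optimal error lies between two powers of $1/\log\log n$.

**Keywords** network · maximum matching · minimax estimation · monomer-dimer model

**Mathematics Subject Classification (2010)** 62C20 · 05C70 · 05C82 · 82B20

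## 1 Introduction

There are two ways in which data about a network can be plentiful.

*Long observation.* We see so many interactions at each vertex that the individual edge-weights are nearly known.

*Large size.* We see a few interactions at each of very many vertices. No individual weight is known accurately, but we may hope to estimate quantities that behave like averages.

The main result of Aldous and Li [2] estimates the maximum weight of a matching in the first situation. This article shows that size alone also suffices, and that the size needed is doubly exponential in a power of the inverse error.

### 1.1 The framework

We use the model of [2]. A network is a collection $\mathbf w=(w_e)$ of nonnegative weights on the unordered pairs from a known set $\mathcal V$ of $n\ge2$ vertices. At time $t>0$ the data $\mathbf M=(M_e)$ are independent, with $M_e$ distributed as Poisson$(tw_e)$. Call $\mathbf w$ *admissible* if
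$$w_v:=\sum_y w_{vy}\le1\quad\text{for all }v\in\mathcal V .$$
A *matching* is a set $\pi$ of vertex-disjoint edges, not necessarily covering $\mathcal V$. Our functional and its minimax error per vertex are
$$\Gamma(\mathbf w)=\max_\pi\sum_{e\in\pi}w_e,\qquad
R(n,t)=\inf_{\widehat\Gamma}\ \sup_{\mathbf w\text{ admissible}}\ n^{-1}\,\mathbb E\big|\widehat\Gamma(\mathbf M)-\Gamma(\mathbf w)\big| .$$
Proposition 1 of [2] gives $R(n,t)=O(t^{-1/2}\log t)$ as $t\to\infty$, uniformly in $n$.

### 1.2 Estimating the maximum weight

Define
$$\kappa=\frac{\log n}{\log(3+1/t)},\qquad L=\max(3,\log\kappa).$$
For $t$ bounded away from zero we have $L=\log\log n+O(1)$.

**Proposition 1** *There is a numerical constant $C$ such that, for all $n\ge2$ and $t>0$,*
$$\frac{1}{C\,(1+t)^{1/2}L^{4}}\ \le\ R(n,t)\ \le\ \min\left(\frac1{2t^{1/2}},\ \frac{C\log L}{L}\right).\tag{1}$$
*The lower bound holds even if the network is known to be bipartite.*

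Here is what this says on three time scales.

**Short times.** As $n\to\infty$, we have $R(n,t_n)\to0$ if and only if $t_n\ge n^{-o(1)}$. Indeed that condition says $L\to\infty$. If it fails, then along a subsequence $L$ is bounded and $t_n\to0$, so the lower bound stays away from zero. In particular, consistent estimation is possible at times when almost every vertex has had no interaction.

**Fixed times.** For each $t>0$ there is a constant $C_t$ such that, for large $n$,
$$\frac{1}{C_t(\log\log n)^4}\le R(n,t)\le\frac{C_t\log\log\log n}{\log\log n}.$$
This is the regime of main interest in [2]. The error of the estimator used there does not tend to zero in this regime.

**Long times.** For all $t\ge1$ simultaneously, $R(n,t)$ equals $t^{-1/2}$ to within a factor $O((\log\log n)^4)$.

Section 2 gives the elementary $t^{-1/2}$ bound. Section 3 proves the lower bound, using two random networks that only exponentially large trees can tell apart. Section 4 constructs the new estimator from the monomer-dimer model. Related work and the sources of our methods are discussed in section 5.

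## 2 Estimators guaranteed by variance bounds

A matching has at most one edge at each vertex. So for any two networks,
$$|\Gamma(\mathbf w')-\Gamma(\mathbf w)|\le\frac12\sum_v\max_y|w'_{vy}-w_{vy}|\le\frac12\sum_v\Big(\sum_y(w'_{vy}-w_{vy})^2\Big)^{1/2}.$$
Take $w'_e=M_e/t$, for which $\mathbb E(w'_e-w_e)^2=w_e/t$. Jensen's inequality gives
$$\mathbb E|\Gamma(\mathbf M/t)-\Gamma(\mathbf w)|\le\frac12\sum_v(w_v/t)^{1/2},$$
and hence $R(n,t)\le\frac12t^{-1/2}$.

The estimator of [2] uses instead $w'_e=t^{-1}M_e1_{\{M_e\ge2\}}$. Because $x^2\exp(-x)\le1$ for $x\ge0$,
$$\mathbb E(w'_e-w_e)^2\le w_e/t+w_e^2\,\mathbb P(M_e=1)\le2w_e/t .$$
So its error per vertex is at most $(2t)^{-1/2}$, with no logarithm.

Neither estimator is consistent at fixed $t$. For the first, this is shown in [2] using the complete graph with weights $1/n$. The second has bias $-\frac12\exp(-t)$ per vertex on $n/2$ disjoint edges of weight 1.

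## 3 The lower bound

We use two lemmas, whose proofs are postponed to sections 3.3 and 3.4.

Fix an integer $D\ge1$ and put $\eta=1/(100D)$. Let $\mathcal X$ be the set of $4D+3$ *types*
$$a_0,\dots,a_{D+1},\qquad b_1,\dots,b_{D+1},\qquad c_1,\dots,c_D,\qquad d_1,\dots,d_D .$$
For $1\le l\le D$ assign masses $m(c_l)=m(d_l)=\eta$ and $m(a_l)=1-2\eta$. Give every other type mass 1. The total mass is $2D+3$.

**Lemma 1** *There are symmetric kernels $W_0,W_1:\mathcal X^2\to[0,2\eta^{-2}]$ with the following properties.*

*(i) $W_0(a_j,a_l)=0$ for all $j,l$.*

*(ii) $W_1(a_{D+1},a_{D+1})=1$, $\ W_1(a_l,b_{l+1})=1$ for $0\le l\le D$, and $W_1(a_l,b_l)\ge\eta^{-2}/2$ for $1\le l\le D+1$.*

*(iii) For every tree $F$ with fewer than $2^D$ edges, the sum*
$$\sum_{x\in\mathcal X^{V(F)}}\ \prod_{v\in V(F)}m(x_v)\prod_{uv\in E(F)}W_i(x_u,x_v)$$
*is the same for $i=0$ and $i=1$.*

The second lemma is a case of the comparison with erasure channels due to Polyanskiy and Wu [13,14]. Write $I(\cdot\,;\cdot)$ for mutual information, with natural logarithms.

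**Lemma 2** *Let $J$ and $(X_e)$ be finitely many $\{0,1\}$-valued random variables with any joint law. Given these, let the $M_e$ be independent Poisson$(\lambda(1+\rho X_e))$, where $\lambda,\rho>0$. Suppose $\exp(\lambda\rho^2)-1\le p\le1$. Let $S$ contain each index with probability $p$, independently of the other indices and of everything else. Then, writing $X_S=(X_e,e\in S)$,*
$$I\big(J;(M_e)\big)\le I(J;S,X_S).$$

### 3.1 Two random networks

Set
$$D=\lceil2L\rceil,\quad s=\lfloor n/4\rfloor,\quad N=\frac{s}{2D+3},\quad \Delta=128\,\eta^{-2}(2D+3),\quad \rho=\frac1{10(1+t)^{1/2}} .$$
We have $D=O(\log\log n)$ uniformly in $t$, and all $o(1)$ terms below are likewise uniform in $t$. Until the last paragraph of the argument in section 3.3, assume $n\ge n_0$ for a large numerical constant $n_0$. In particular $\Delta\le s$.

Take disjoint sets $U,U'$ of $s$ vertices each, and let $J$ be uniform on $\{0,1\}$. Make the following random choices.

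- Independently of $J$, give the vertices of $U\cup U'$ i.i.d. types $x_v$ with law $m/(2D+3)$.
- Given $J$ and the types, give the pairs $e=uv\in U\times U'$ independent marks $X_e\in\{0,1\}$, where $X_e=1$ with probability $\eta^2W_J(x_u,x_v)/2$.
- Independently of all this, form a graph $H$ by including each pair in $U\times U'$ independently with probability $\Delta/s$.

Obtain $H^\circ$ from $H$ by deleting all edges at vertices of degree greater than $2\Delta$. Write $G$ and $G^\circ$ for the subgraphs of $H$ and $H^\circ$ formed by the edges with mark 1.

Now define
$$w_e=\frac{1+\rho X_e}{5\Delta},\qquad e\in H^\circ .$$
Using $2s$ further vertices, attach to each vertex of $U\cup U'$ its own pendant edge of weight $1/(10\Delta)$. All other weights are zero. This network is bipartite. It is always admissible, because $w_v\le\frac25(1+\rho)+\frac1{10\Delta}<1$.

Write $\nu(\cdot)$ for the largest cardinality of a matching. Then
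$$\Gamma(\mathbf w)=\frac{s+\rho\,\nu(G^\circ)}{5\Delta}.\tag{2}$$
To see this, note that a matching earns $1/(10\Delta)$ for each vertex of $U\cup U'$ that it covers, plus $\rho/(5\Delta)$ for each of its edges in $G^\circ$. Both contributions are maximized by a maximum matching of $G^\circ$ completed with pendant edges.

### 3.2 The maximum weights differ

Given $J$ and the types, the edges of $G$ are independent, and $uv$ is present with probability $64W_J(x_u,x_v)/N$. A *class* is the set of vertices of one type on one side, $U$ or $U'$. We claim that the following three properties all hold with probability at least $0.99$.

(A) Each class of type $x$ has size within $\eta N$ of $Nm(x)$.

(B) Whenever $W_J(x,y)>0$, any set of type-$x$ vertices in $U$ and any set of type-$y$ vertices in $U'$, both of size at least $N/(4\sqrt{W_J(x,y)})$, are joined by an edge of $G$.

(C) At most $\eta N$ vertices have degree greater than $2\Delta$ in $H$.

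By Chebyshev's inequality, (A) fails with probability at most $2(2D+3)/(\eta^2N)=o(1)$. Given (A), every class has size at most $2N$. So for each $(x,y)$ there are at most $2^{4N}$ pairs of sets to consider in (B), and each spans no edge with probability at most $\exp(-4N)$. The union bound is $(4D+3)^2\,2^{4N}\exp(-4N)=o(1)$. Finally, Chebyshev's inequality bounds the mean number of vertices in (C) by $2s/\Delta=\eta^2N/64$. So (C) fails with probability at most $\eta/64<0.001$. This proves the claim.

Assume (A), (B), (C). If $J=0$, then by Lemma 1(i) every edge of $G$ meets a vertex of one of the $3D+1$ types $b_l,c_l,d_l$. Therefore
$$\nu(G^\circ)\le2N\big(D+1+2\eta D+(3D+1)\eta\big)\le(2D+2.12)N.\tag{3}$$

If $J=1$, we build a matching of $G$ greedily in two stages. Put $k=\lceil N/2\rceil$. Every class of a type $a_l$ or $b_l$ has size at least $(1-3\eta)N$.

First, for $0\le l\le D$, pair each class of type $a_l$ with the opposite class of type $b_{l+1}$. Also pair the two classes of type $a_{D+1}$. These $2D+3$ pairs use each $a$-class and each $b$-class exactly once. In each pair we can match exactly $k$ edges. This follows from Lemma 1(ii) and (B), because until then each class has at least $(1-3\eta)N-N/2\ge N/4$ unmatched vertices.

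Second, for $1\le l\le D+1$, pair each class of type $a_l$ with the opposite class of type $b_l$. By Lemma 1(ii) and (B), we can keep matching within such a pair until one of its classes has fewer than $\eta N$ unmatched vertices. So each of these $2D+2$ pairs adds at least $(1-4\eta)N-k$ edges.

By (C), passing to $G^\circ$ removes at most $\eta N$ edges of this matching. Hence
$$\nu(G^\circ)\ge k+(2D+2)(1-4\eta)N-\eta N\ge(2D+2.33)N.\tag{4}$$

Put $\delta=\rho N/(50\Delta)$ and $\gamma=(s+\rho(2D+2.22)N)/(5\Delta)$. By (2), (3) and (4), with probability at least $0.99$,
$$\Gamma(\mathbf w)\le\gamma-\delta\ \text{ if }J=0,\qquad \Gamma(\mathbf w)\ge\gamma+\delta\ \text{ if }J=1.\tag{5}$$

### 3.3 The observations hardly differ

Put $\varepsilon=t\rho^2\le0.01$. Condition on $H$, which is independent of $J$ and the marks. The counts on pendant edges are independent of everything else and can be discarded. Apply Lemma 2 to the edges of $H^\circ$, with $\lambda=t/(5\Delta)$ and $p=\varepsilon/\Delta$. This is allowed because $\exp(p/5)-1\le p$. We get
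$$I(J;\mathbf M)\le I(J;\mathbf M\mid H)\le I(J;X_S\mid H,S).\tag{6}$$
Here $(H,S)$ is independent of $J$ and the marks. Any given set of $j$ pairs lies in $S$ with probability at most $(\varepsilon/s)^j$.

Call $S$ *good* if it is a forest in which every component has fewer than $2^D$ edges. The mean number of cycles in $S$ is at most $\sum_{j\ge2}\varepsilon^{2j}<10^{-7}$. There are at most $4^j$ rooted plane trees with $j$ edges, so the mean number of $j$-edge trees in $S$ is at most $2s(4\varepsilon)^j$. Now
$$4\varepsilon\le(3+1/t)^{-1},\qquad 2^D\ge4^L\ge2\exp(L)\ge2\kappa .$$
So for $j=2^D$ that mean is at most $n(3+1/t)^{-2\kappa}=1/n$. Thus $S$ is good with probability at least $0.99$.

Fix a good $S$ and a subset $F\subseteq S$. Because the types are i.i.d., the probability
$$\mathbb P(X_e=1\text{ for all }e\in F\mid J=i)$$
factorizes over the components of $F$. By Lemma 1(iii) it does not depend on $i$. These probabilities determine the conditional law of $X_S$ by inclusion-exclusion, so $X_S$ is independent of $J$. The entropy of $J$ is less than 1, and so (6) gives
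$$I(J;\mathbf M)\le\mathbb P(S\text{ is not good})\le0.01 .$$

By Pinsker's inequality, the two conditional laws of $\mathbf M$ given $J$ are within total variation distance $(2I(J;\mathbf M))^{1/2}<0.15$. Every guess of $J$ from $\mathbf M$ is therefore wrong with probability at least $0.42$. Given any estimator $\widehat\Gamma$, apply this to the guess $1_{\{\widehat\Gamma>\gamma\}}$. By (5),
$$\mathbb P\big(|\widehat\Gamma-\Gamma(\mathbf w)|\ge\delta\big)\ge0.4 .$$
So $R(n,t)\ge0.4\,\delta/n$. Since $N/n=\Theta(1/D)$, $\Delta=\Theta(D^3)$ and $D\le3L$, this is the lower bound in (1).

For $n<n_0$, use a single edge of weight $(1+\rho J)/2$. Lemma 2 with $\lambda=t/2$ and $p=0.01$ again gives $I(J;\mathbf M)\le0.01$. The same argument yields $R(n,t)\ge0.1\rho/n_0$, which suffices.

*Proof of Lemma 2.* First suppose there is a single index. Let $Q_0,Q_1$ be the two Poisson laws and put $Q_a=(1-a)Q_0+aQ_1$. Writing $\mathrm{ent}$ for entropy, define
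$$\Phi(a)=p\,\mathrm{ent}(\mathrm{Bernoulli}(a))-\mathrm{ent}(Q_a).$$
We have $\sum_j(Q_1(j)-Q_0(j))^2/Q_0(j)=\exp(\lambda\rho^2)-1\le p$. So for $0<a<1$,
$$\Phi''(a)=-\frac p{a(1-a)}+\sum_j\frac{(Q_1(j)-Q_0(j))^2}{Q_a(j)}\le-\frac p{a(1-a)}+\frac p{1-a}\le0 .$$
Thus the continuous function $\Phi$ is concave on $[0,1]$. With $\xi=\mathbb P(X_e=1\mid J)$,
$$p\,I(J;X_e)-I(J;M_e)=\Phi(\mathbb E\xi)-\mathbb E\Phi(\xi)\ge0 .$$
Let $M'_e$ equal $X_e$ if $e\in S$, and a blank symbol otherwise. Then $I(J;M'_e)=p\,I(J;X_e)$, so $I(J;M_e)\le I(J;M'_e)$.

In general, replace $M_e$ by $M'_e$ one index at a time. Let $O$ denote the current outputs at the other indices. The single-index case applies conditionally on $O$, so
$$I(J;O,M_e)=I(J;O)+I(J;M_e\mid O)\le I(J;O)+I(J;M'_e\mid O)=I(J;O,M'_e).$$
After all replacements the outputs are equivalent to $(S,X_S)$. ∎

### 3.4 Construction of the kernels

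*Proof of Lemma 1.* The *level* of a type is its subscript. The two kernels will differ only at level $D+1$. The types $c_l,d_l$ are arranged to cancel the influence of $a_l$ on higher levels by a second difference. To get past this cancellation a tree needs two branches that have each got past the previous level, so its size must double.

**Definition.** For $1\le l\le D$ let $\mathcal Y_l=\{a_l,c_l,d_l\}$, which has mass 1. Let $\mathcal C_l$ be the set of types of level greater than $l$, which has mass $\mu_l=2(D+1-l)$. Put $\tau=(1-2\eta)/\eta$ and define two functions on $\mathcal Y_l$ by
$$\begin{array}{c|ccc} & a_l&c_l&d_l\\\hline f_l&1&-2\tau&\tau\\ u_l&1/\mu_l&1/\mu_l+2\tau&1/\mu_l+4\tau\end{array}$$
On $\mathcal C_l$ define $g_l(x)=1_{\{x=b_{l+1}\}}-1/\mu_l$. For any function $h$,
$$\sum_{y\in\mathcal Y_l}m(y)f_l(y)h(y)=(1-2\eta)\big(h(a_l)-2h(c_l)+h(d_l)\big),\qquad\sum_{x\in\mathcal C_l}m(x)g_l(x)=0.\tag{7}$$
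Put $\bar u_l=\sum_{y\in\mathcal Y_l}m(y)u_l(y)\le7$. Define $r_{D+1}=\eta^{-2}$ and $r_l=r_{l+1}+\bar u_l$.

Let $W_0(a_0,b_1)=1$ and $W_0(a_{D+1},b_{D+1})=r_{D+1}$. For $1\le l\le D$, $y\in\mathcal Y_l$ and $x\in\mathcal C_l$, let
$$W_0(x,y)=u_l(y)+g_l(x)f_l(y),\qquad W_0(b_l,y)=r_l-\mu_lu_l(y),\qquad W_0(b_l,b_l)=\mu_l\bar u_l .$$
Extend by symmetry and set all remaining entries to zero. Let the symmetric kernel $W_1$ agree with $W_0$ except that
$$W_1(a_{D+1},a_{D+1})=W_1(b_{D+1},b_{D+1})=1,\qquad W_1(a_{D+1},b_{D+1})=r_{D+1}-1 .$$

Since $|g_l|\le1$, the entries between $\mathcal C_l$ and $\{c_l,d_l\}$ lie in $[0,1+5\tau]$. For $x\in\mathcal C_l$ we have $W_0(x,a_l)=1_{\{x=b_{l+1}\}}$. Also
$$\mu_lu_l(y)\le1+8D/\eta\le\tfrac12\eta^{-2},\qquad \eta^{-2}\le r_l\le\eta^{-2}+7D,\qquad\mu_l\bar u_l\le14D .$$
These facts show that all entries lie in $[0,2\eta^{-2}]$, and they give (i) and (ii).

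**Row sums.** Let $W$ be either kernel. For $1\le l\le D+1$ we claim
$$\sum_{y\text{ of level}\ge l}W(x,y)m(y)=r_l\quad\text{for every }x\text{ of level}\ge l.\tag{8}$$
This is immediate for $l=D+1$. Going down from $l+1$ to $l$ and using (7), the sum equals
$$\begin{aligned}
&r_{l+1}+\bar u_l&&\text{if }x\in\mathcal C_l,\\
&\mu_lu_l(x)+(r_l-\mu_lu_l(x))&&\text{if }x\in\mathcal Y_l,\\
&(r_l-\mu_l\bar u_l)+\mu_l\bar u_l&&\text{if }x=b_l .
\end{aligned}$$
Each of these is $r_l$.

**Invariant spaces.** Write $(T_ih)(x)=\sum_yW_i(x,y)m(y)h(y)$. For $1\le l\le D$ define
$$\mathcal A_l=\{h:\mathcal X\to\mathbb R\ :\ h\text{ is constant on }\mathcal C_l,\ \ h(a_l)-2h(c_l)+h(d_l)=0\}.$$
We claim
$$h\in\mathcal A_l\quad\Longrightarrow\quad T_0h=T_1h\in\mathcal A_l.\tag{9}$$
The equality holds because $h(a_{D+1})=h(b_{D+1})$. Let $h_*$ be the value of $h$ on $\mathcal C_l$.

If $y$ has level $j<l$, then $W_0(x,y)$ is the same for all $x\in\mathcal C_l\cup\mathcal Y_l$, because none of these $x$ is $b_{j+1}$. So the levels below $l$ contribute one common amount $\zeta$ to $(T_0h)(x)$ for all such $x$. By (7) and (8),
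$$\begin{aligned}
(T_0h)(x)&=\zeta+\sum_{y\in\mathcal Y_l}m(y)u_l(y)h(y)+r_{l+1}h_*,&&x\in\mathcal C_l,\\
(T_0h)(x)&=\zeta+(r_l-\mu_lu_l(x))h(b_l)+\mu_lu_l(x)h_*,&&x\in\mathcal Y_l .
\end{aligned}$$
The first expression does not depend on $x$. The second is affine in $u_l(x)$, and $u_l(a_l),u_l(c_l),u_l(d_l)$ form an arithmetic progression. This proves (9).

**Trees.** For a rooted tree $F$, define
$$h^i_F=\prod_jT_ih^i_{F_j},$$
where the $F_j$ are the subtrees rooted at the children of the root, and an empty product is the constant 1. The sum in (iii) equals $\sum_xm(x)h_F^i(x)$. So it is enough to prove, for $1\le l\le D$, that
$$F\text{ has fewer than }2^l\text{ edges}\quad\Longrightarrow\quad h_F^0=h_F^1\in\mathcal A_l .$$

We use induction on the number of edges, for all $l$ at once. The single vertex is clear. By the inductive hypothesis and (9), every factor $T_ih^i_{F_j}$ lies in $\mathcal A_l$ and does not depend on $i$. If $l=1$ there is at most one factor. If $l\ge2$, all but at most one of the $F_j$ have fewer than $2^{l-1}$ edges. Their factors lie in $\mathcal A_{l-1}$, and hence are constant on $\mathcal C_{l-1}\supseteq\mathcal Y_l\cup\mathcal C_l$. Multiplication by such a function preserves $\mathcal A_l$, which completes the induction. ∎

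## 4 The upper bound

It remains to show $R(n,t)\le CL^{-1}\log L$. We replace $\Gamma$ by a free energy, approximate the free energy by a polynomial in $\mathbf w$, and estimate that polynomial without bias. Throughout, $\mathbf w$ is admissible and $\beta\ge2$ is an integer, to be chosen at the end.

### 4.1 A free energy

Define edge activities
$$\lambda_e=\sum_{j=1}^{2\beta}\frac{(\beta w_e)^j}{j!}.$$
Since $w_e\le1$, Markov's inequality shows that a Poisson$(\beta w_e)$ variable is at most $2\beta$ with probability at least $1/2$. Also $\lambda_e\le\exp(\beta w_e)-1$. Therefore
$$1+\lambda_e\ge\tfrac12\exp(\beta w_e),\qquad\lambda_e\le\beta w_e\exp(\beta w_e),\qquad\lambda_e\le w_e\exp(\beta),\tag{10}$$
the last by convexity. The monomer-dimer partition function is
$$Z(z)=\sum_\pi z^{|\pi|}\prod_{e\in\pi}\lambda_e ,$$
where the sum is over all matchings, including the empty one.

Keeping only the subsets of one maximum-weight matching gives $Z(1)\ge2^{-n/2}\exp(\beta\Gamma(\mathbf w))$. In the other direction, assign each edge to one of its endpoints to get
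$$Z(1)\le\exp(\beta\Gamma(\mathbf w))\sum_\pi\prod_{e\in\pi}\beta w_e\le\exp(\beta\Gamma(\mathbf w))\prod_v(1+\beta w_v).$$
So
$$|\log Z(1)-\beta\Gamma(\mathbf w)|\le n\log(1+\beta).\tag{11}$$

### 4.2 A polynomial

The Heilmann–Lieb theorem [6] states that, for any finite graph with nonnegative edge activities, all zeros of $Z$ are real and negative. Thus
$$Z(z)=\prod_{i=1}^{\deg Z}(1+\theta_iz),\qquad\theta_i>0 .$$
Note that $\deg Z$ is at most $n/2$, and at most the number of edges with positive weight.

Put $B=\lceil4\exp(\beta)\rceil$. Call a monomial in edge variables *connected* if the edges appearing in it form a connected graph. The next lemma is essentially classical [5,6]; we prove it at the end of section 4.3.

**Lemma 3** *Every $\theta_i$ is at most $B$. For $j\ge1$, the power sum $\sigma_j=\sum_i\theta_i^j$ is a homogeneous polynomial of degree $j$ in $(\lambda_e)$, with nonnegative coefficients and connected monomials.*

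Define
$$Q(\theta)=\sum_{j=1}^B\frac1j\left[\Big(\frac B{B+1}\Big)^j-\Big(\frac{B-\theta}{B+1}\Big)^j\right]=\sum_{j=1}^Bq_j\theta^j .$$
For $0\le\theta\le B$, the first sum continued to infinity equals $\log(1+\theta)$. The omitted terms are nonnegative and total at most $B^{-1}\sum_{j\ge1}(B/(B+1))^j=1$. So on this interval
$$|Q(\theta)-\log(1+\theta)|\le1,\qquad\sum_j|q_j|\theta^j\le\sum_{j=1}^B\Big(\frac{B+\theta}{B+1}\Big)^j\le2^{B+1}.\tag{12}$$

Now set
$$P(\mathbf w)=\sum_iQ(\theta_i)=\sum_{j=1}^Bq_j\sigma_j=\sum_\alpha A_\alpha\mathbf w^\alpha,\qquad\text{where }\mathbf w^\alpha=\prod_ew_e^{\alpha_e}.$$
By Lemma 3 this is a polynomial in $\mathbf w$ with known coefficients. It has degree at most $K:=2\beta B$, no constant term, and only connected monomials. By (11) and (12),
$$|P(\mathbf w)-\beta\Gamma(\mathbf w)|\le n\big(\log(1+\beta)+\tfrac12\big).\tag{13}$$

We also need a bound on the coefficients that is free of $n$. Each $\sigma_j$ has nonnegative coefficients as a polynomial in $\mathbf w$. So by (12), for every admissible $\mathbf w$,
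$$|A_\alpha|\,\mathbf w^\alpha\le\sum_j|q_j|\sigma_j\le2^{B+1}\deg Z .$$
Apply this to the network with weight $1/K$ on the edges appearing in $\alpha$ and zero elsewhere. It has at most $K$ edges, so it is admissible and has $\deg Z\le K$. Hence
$$|A_\alpha|\le2^{B+1}K^{K+1}\le K^{2K}.\tag{14}$$

### 4.3 The estimator

Write $(M)_a=M(M-1)\cdots(M-a+1)$, so that $\mathbb E(M_e)_a=(tw_e)^a$. Define
$$Y_\alpha=\prod_e\frac{(M_e)_{\alpha_e}}{t^{\alpha_e}},\qquad\widehat P=\sum_\alpha A_\alpha Y_\alpha,\qquad\widehat\Gamma=\widehat P/\beta .$$
Then $\mathbb E\widehat P=P(\mathbf w)$, and we must bound the variance.

For integers $0\le a,b\le K$, not both zero, the product rule for falling factorials gives
$$t^{-a-b}\,\mathbb E\big[(M_e)_a(M_e)_b\big]=\sum_{j=0}^{\min(a,b)}\binom aj\binom bj\,j!\,t^{-j}w_e^{a+b-j}.$$
This lies between $w_e^{a+b}$ and $w_e(1+K/t)^a$, because $w_e\le1$ and $a+b-j\ge1$.

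If $\alpha$ and $\alpha'$ share no edge, then $Y_\alpha$ and $Y_{\alpha'}$ are independent. Otherwise the edges appearing in either one form a connected set $F$ of at most $2K$ edges, and
$$0\le\mathrm{cov}(Y_\alpha,Y_{\alpha'})\le(1+K/t)^K\prod_{e\in F}w_e .$$
Each of $\alpha,\alpha'$ is a multiset of at most $K$ elements of $F$. So a given $F$ arises from at most $(2K+1)^{2K}$ pairs.

A connected set of $j$ edges can be built from a starting vertex by repeatedly adding an edge at a vertex already reached. At step $i$ at most $i$ vertices have been reached, so the available edges have total weight at most $i$. Therefore
$$\sum_{\substack{F\text{ connected}\\1\le|F|\le2K}}\ \prod_{e\in F}w_e\le n\sum_{j=1}^{2K}j!\le n(2K+1)^{2K}.$$
This step requires no bound on the number of neighbors of a vertex. Combining these estimates with (14), for a numerical constant $C_1$,
$$\mathrm{var}\,\widehat P\le nK^{4K}(2K+1)^{4K}(1+K/t)^K\le n\,(3+1/t)^{C_1K\log K}.\tag{15}$$

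Suppose $L\ge L_0$ for a large numerical constant $L_0$, so that $L=\log\kappa$. Choose $\beta=\lfloor L/2\rfloor$. Then $K\le(4\kappa^{1/2}+1)\log\kappa$, and hence $C_1K\log K\le\kappa/2$. Since $(3+1/t)^\kappa=n$, (15) gives $\mathrm{var}\,\widehat P\le n^{3/2}$. With (13),
$$n^{-1}\mathbb E|\widehat\Gamma-\Gamma(\mathbf w)|\le\frac{\log(1+\beta)+\frac12+n^{-1/4}}{\beta}\le\frac{C\log L}L .$$
If $L<L_0$, the estimator 0 has error at most $1/2$ per vertex, which suffices after increasing $C$. This completes the proof of Proposition 1.

*Proof of Lemma 3.* For $S\subseteq\mathcal V$ let $Z_S$ be the partition function of the network induced on $S$. For $v\in S$ put $\psi_{S,v}(z)=Z_{S-v}(-z)/Z_S(-z)$. Classifying matchings by the partner of $v$, if any, gives
$$Z_S(z)=Z_{S-v}(z)+z\sum_{y\in S-v}\lambda_{vy}Z_{S-v-y}(z),$$
and so
$$\psi_{S,v}(z)=\Big(1-z\sum_{y\in S-v}\lambda_{vy}\,\psi_{S-v,y}(z)\Big)^{-1}.\tag{16}$$
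By (10) we have $\sum_y\lambda_{vy}\le B/4$. For $|z|\le1/B$, induction on $|S|$ now shows that $Z_S(-z)\ne0$ and $|\psi_{S,v}(z)|\le2$, because the term subtracted from 1 in (16) has modulus at most $1/2$. Hence $\theta_i\le B$.

Next expand (16) as a formal geometric series. By induction on $|S|$, for $j\ge1$ the coefficient of $z^j$ in $\psi_{S,v}$ is a homogeneous polynomial of degree $j$ in the activities. Its coefficients are nonnegative, and its monomials are connected and touch $v$.

Finally, counting unmatched vertices gives $\sum_vZ_{\mathcal V-v}(z)=nZ(z)-2zZ'(z)$. Therefore
$$\sum_v\psi_{\mathcal V,v}(z)=n+2\sum_i\frac{\theta_iz}{1-\theta_iz}=n+2\sum_{j\ge1}\sigma_jz^j,$$
and comparing coefficients finishes the proof. ∎

## 5 Final remarks

### 5.1 Other models of sampled matchings

We know of no earlier improvement of the matching bound in [2]. The closest work concerns models in which a sampled edge is unweighted or arrives together with its weight.

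Kapralov, Mitrović, Norouzi-Fard and Tardos [7] estimate the matching number of an $m$-edge graph to within a constant factor from $m$ random edges. They show that $m^{1-o(1)}$ edges are necessary, using pairs of graphs with equal counts of small subgraphs. Their lower bound is a precursor of our impossibility result at polynomially small times.

For bounded-degree graphs, additive estimates from random-order streams follow from [12]. Local rules for weighted matching are expressed through sampled subgraph counts in [4]. So the principle that subgraph counts give access to matchings is not new. What Proposition 1 adds is a two-sided rate for every $n$ and $t$, with unknown real weights and unrestricted numbers of neighbors.

### 5.2 Sources of the methods

The chain of types $a_l,b_l$ in Lemma 1, disguised by a hierarchy of small auxiliary classes, is modeled on the "delusive vertices" of Behnezhad, Roghani and Rubinstein [3]. They prove query lower bounds for graphs of degree at least $\log^4n$. Our observer has data on the entire graph, and we need the exact identity (iii). The second-difference cancellation is what supplies it. The induction on trees is the familiar one behind the Horton–Strahler number.

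Exponential degree lower bounds for broadcasting on trees [9] also guided the construction, and lower bounds on the size of distinguishing subgraph patterns are studied in a different setting in [11]. Bounding information by a percolation probability, as in section 3.3, follows [14].

Abért, Csikvári, Frenkel and Kun [1] used moments of the zeros of the matching polynomial to control the matching ratio of bounded-degree graphs, with error inverse logarithmic in the number of moments. Sections 4.1 and 4.2 are a weighted counterpart of that idea. Unbiased estimation of an approximating polynomial, and lower bounds by matching moments, are established tools for nonsmooth functionals [10,15]. Matching subgraph counts is used for sampled graphs in [8].

### 5.3 What remains open

Our bounds do not identify the exact power of $\log\log n$ at fixed $t$. If $R(n,t)=(\log\log n)^{-\alpha+o(1)}$, they show that $1\le\alpha\le4$. They also show that $R(n,t)=o(t^{-1/2})$ when $t=o\big((\log\log n/\log\log\log n)^2\big)$. We do not know whether such a gain persists for much larger $t$.
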